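\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\bb}{\mathbf b}
\newcommand{\bc}{\mathbf c}
\newcommand{\bg}{\mathbf g}
\newcommand{\bk}{\mathbf k}
\newcommand{\bt}{\mathbf t}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\emb}{\varphi_{\mathrm{emb}}}
\newcommand{\inter}{\varphi_{\mathrm{int}}}

\title{One Hidden Layer Suffices: A Short Proof of the Quantitative\\ Approximation Theorem for Measure-Valued Neural Networks}
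\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Measure-valued neural networks represent the drift of a McKean--Vlasov equation through finitely many averages of the population law. Lyu, Yu, and Schaeffer quantified their expressive power by approximating any Wasserstein--Lipschitz map with a linear combination of deep ReLU networks. We give a short, self-contained proof of a stronger statement, in which each of these networks has one hidden layer and three neurons. The proof expresses a measure by its cumulative masses along a path through a grid, approximates the resulting function by a cosine sum, and replaces the cosine by its linear interpolant. It needs no multiplication networks and no error analysis across layers. We also give direct proofs of the accompanying low-dimensional rate and universal approximation theorem.
\end{abstract}

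\section{Introduction}

In a large population of indistinguishable agents, each agent responds to its own state and to the distribution of the others. The standard model is the McKean--Vlasov equation
\[
\mathrm d\mathbf X_t=\bb(\mathbf X_t,\mu_t)\dd t+\sigma\dd\mathbf B_t,
\qquad \mu_t=\mathrm{Law}(\mathbf X_t).
\]
Learning its drift requires a model that accepts a probability measure as input. Pham and Warin~\cite{pham} proved universality for networks that see a measure through finitely many integrals, and Shi, Yu, and Zhou~\cite{shi} obtained rates for structured classes of functionals. Lyu, Yu, and Schaeffer~\cite{lyu} used such an architecture, the \emph{measure-valued neural network} (MVNN), to learn drifts from particle data. Their general quantitative result, \cite[Theorem~2.4]{lyu}, bounds the network size needed for an arbitrary Lipschitz map of a state and a measure. That theorem is our main subject.

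The proof in~\cite{lyu} follows the constructions of Yarotsky~\cite{yarotsky} and of Liu, Zhang, Liao, and Schaeffer~\cite{liu}. After the measure is discretized, the target is a function of $D$ variables, and it is expanded in localized bumps. Each bump is a product of $D$ factors. Since ReLU networks cannot multiply exactly, each product is emulated by a chain of deep multiplication networks. Errors are followed along the chain and summed over all bumps, so every multiplication must be exponentially accurate in $D$. This accounts for most of the argument, and for the large depth and weights in the statement.

Fourier analysis avoids the products, because $\cos(\pi\bk\cdot\bz)$ depends on a single linear form. Passing through trigonometric polynomials is a classical route to shallow networks; see Mhaskar and Micchelli~\cite{mhaskar}, and Hsu et al.~\cite{hsu} for $L^2$ bounds that are explicit in the dimension. Here we need a uniform bound with constants independent of $D$, since $D$ grows as the tolerance shrinks. We get one by writing the error as a series of dilates of a single bounded function. This device comes from work on piecewise linear analogues of the Fourier basis~\cite{daubechies,schneider}, and the closest instance is Kulbatov et al.~\cite[Lemma~2.5]{kulbatov}. We also borrow the Fej\'er--Korovkin kernel~\cite{korovkin}, McShane's extension formula~\cite{mcshane}, and the idea of bounding a Wasserstein distance by transport along a space-filling path~\cite{bernton,li}. The partition-of-unity features are those of~\cite{lyu}.

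Combining these ideas gives the following contributions:
\begin{itemize}
\item We prove \cite[Theorem~2.4]{lyu} without using any result from the approximation theory of neural networks. Beyond calculus, the proof needs only elementary Fourier series and the dual formula for $W_1$.
\item The same proof strengthens the conclusion. Each subnetwork has two layers, width three, $O(D)$ parameters, and weights of size $O(D^3)$. For small tolerances, fewer subnetworks are needed as well.
\item We prove the other two approximation theorems stated in~\cite{lyu}: the rate under low-dimensional measure dependence, and universality in $L^2$.
\end{itemize}

\section{Approximating Measure-Dependent Drifts}

Let $\mathcal P(\Omega)$ be the set of Borel probability measures on $\Omega\subset\R^d$, and let $\mathcal P_2(\R^d)$ be the space of those on $\R^d$ with finite second moment, equipped with the Wasserstein distance $W_2$. We write $\langle\phi,\mu\rangle=\int\phi\dd\mu$ and $t_+=\max\{t,0\}$, and $\|\cdot\|$ is the Euclidean norm. For compact $\Omega$ we use the distance $W_1$ in its Kantorovich--Rubinstein form~\cite{villani}:
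\begin{equation}\label{eq:dual}
W_1(\mu,\nu)=\sup\bigl\{\langle\phi,\mu-\nu\rangle:\ \phi:\Omega\to\R\text{ is $1$-Lipschitz}\bigr\}.
\end{equation}

\subsection{Measure-Valued Neural Network}

An MVNN consists of an embedding network $\emb:\R^d\to\R^k$ and an interaction network $\inter:\R^d\times\R^k\to\R^d$. It computes
\begin{equation}\label{eq:mvnn}
\bb_\theta(\bx,\mu)=\inter\bigl(\bx,\langle\emb,\mu\rangle\bigr).
\end{equation}
The basic qualitative result is due to Pham and Warin~\cite{pham} and is quoted as \cite[Theorem~2.3]{lyu}.

\begin{theorem}[Universal Approximation]\label{thm:uap}
Let $\zeta$ be a probability measure on $\mathcal P_2(\R^d)$, and put $\Pi(\mathrm d\bx,\mathrm d\mu)=\mu(\mathrm d\bx)\zeta(\mathrm d\mu)$. If $\bb^\star:\R^d\times\mathcal P_2(\R^d)\to\R^d$ is continuous and belongs to $L^2(\Pi)$, then for every $\epsilon>0$ there is an MVNN \eqref{eq:mvnn} made of ReLU networks with $\|\bb^\star-\bb_\theta\|_{L^2(\Pi)}\le\epsilon$.
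\end{theorem}

Appendix~\ref{app:uap} recovers this theorem from the quantitative results below, whose proofs do not use it.

\subsection{Quantitative Approximation}

We measure network size as in~\cite{lyu,liu}. The class $\mathcal F_{NN}(D,1,L,p,K,\kappa,R)$ consists of the maps $\R^D\to\R$ of the form
\begin{equation}\label{eq:relu}
q=A_L\circ\mathrm{ReLU}\circ A_{L-1}\circ\cdots\circ\mathrm{ReLU}\circ A_1,
\end{equation}
where the $A_l$ are affine and $\mathrm{ReLU}$ applies $t\mapsto t_+$ to each coordinate. Each hidden layer has at most $p$ neurons, at most $K$ weights and biases are nonzero, all of them are at most $\kappa$ in absolute value, and $|q|\le R$.

\begin{theorem}[Quantitative Approximation by Three-Neuron Networks]\label{thm:main}
Let $\Omega=[-\gamma,\gamma]^d$, where $\gamma>0$, and let $L_f,\epsilon>0$. Set
\[
\delta=\frac{\epsilon}{2L_f},\qquad N=\Bigl\lfloor\frac{\gamma\sqrt d}{\delta}\Bigr\rfloor+1,\qquad C_\Omega=N^d,\qquad D=d+C_\Omega .
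\]
There are points $\bc_1,\dots,\bc_{C_\Omega}\in\Omega$ whose open balls $B_\delta(\bc_m)$ cover $\Omega$, and networks $q_1,\dots,q_H\in\mathcal F_{NN}(D,1,L,p,K,\kappa,R)$ with
\begin{equation}\label{eq:sizes}
\begin{gathered}
L=2,\qquad p=3,\qquad K=3D+6,\qquad \kappa=882\,D^3\max\{1,\gamma^{-1}\},\qquad R=1,\\
H\le D\bigl(42D/\sqrt d\,\bigr)^{D+2},
\end{gathered}
\end{equation}
that have the following property. Let $\{\omega_m\}$ be any partition of unity on $\Omega$ subordinate to this cover, and put $\bu(\mu)=(\langle\omega_m,\mu\rangle)_{m=1}^{C_\Omega}$. If $\emptyset\ne U\subset\mathcal P(\Omega)$ and $f:\Omega\times U\to\R$ satisfies
\begin{equation}\label{eq:lip}
|f(\bx,\mu)-f(\by,\nu)|\le L_f\bigl(\|\bx-\by\|+W_1(\mu,\nu)\bigr),
\end{equation}
then there are real numbers $a_1,\dots,a_H$ such that
\begin{equation}\label{eq:goal}
\sup_{\bx\in\Omega,\ \mu\in U}\Bigl|f(\bx,\mu)-\sum_{k=1}^H a_k\,q_k\bigl(\bx,\bu(\mu)\bigr)\Bigr|\le\epsilon .
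\end{equation}
Moreover, for $\epsilon\le1$ we have $C_\Omega=O(\epsilon^{-d})$ and
\begin{equation}\label{eq:oldH}
H\le C\,D^{D/2}(C_\Omega d)^{D/2}\epsilon^{-D},
\end{equation}
where $C$ depends only on $\gamma L_f$.
\end{theorem}

Appendix~\ref{app:main} contains the whole proof.

\begin{remark}\label{rem:compare}
Theorem~\ref{thm:main} contains \cite[Theorem~2.4]{lyu}. That result has the same hypothesis \eqref{eq:lip}, radius $\delta$, features $\bu$, and conclusion \eqref{eq:goal}. Its number of networks is the right side of \eqref{eq:oldH}, which we can match by adding zero terms. It allows $p,R=O(1)$ and
\[
L,K=O\bigl(D^2\log\epsilon^{-1}+D^2\sqrt{C_\Omega d}\,L_f+D^2\log D\bigr),\qquad
\kappa=O\bigl(D^{D/2+1}\epsilon^{-D-1}(2R\sqrt{C_\Omega d}\,L_f)^D\bigr).
\]
These rates refer to small tolerances, say $\epsilon\le1$, and the relation $C_\Omega=\epsilon^{-d}$ printed there holds up to a constant, as its proof makes explicit. Our values of $L,p,K,R$ clearly meet these bounds. So does $\kappa$, because the last expression is at least $(2L_f\sqrt D)^D$, which dominates $D^3$.
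\end{remark}

\begin{remark}
A chain of multiplication networks reads its $D$ inputs one after another, so constant width in that construction presumes that the inputs remain available to later layers. Our networks have width three in the plain feedforward sense of \eqref{eq:relu}. In particular, the entire interaction map $\sum_k a_kq_k$ has one hidden layer, and only its output weights depend on $f$.
\end{remark}

The number of terms in Theorem~\ref{thm:main} is still $\exp\bigl(O(\epsilon^{-d}\log\epsilon^{-1})\bigr)$ as $\epsilon\to0$. Polynomial rates are obtained in~\cite{lyu} when the drift depends on the population through a few order parameters.

\begin{assumption}[Finitely Many Order Parameters]\label{ass:low}
On $[0,1]^d\times U$, where $U\subset\mathcal P([0,1]^d)$, the drift has the form $\bb^\star(\bx,\mu)=G(\bx,\langle\bg,\mu\rangle)$ with Lipschitz maps $\bg:[0,1]^d\to\R^r$ and $G:\R^d\times\R^r\to\R^d$.
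\end{assumption}

\begin{theorem}[Approximation Rate with Finitely Many Order Parameters]\label{thm:low}
Under Assumption~\ref{ass:low}, for every $\epsilon\in(0,\frac12]$ there is an MVNN with $\|\bb^\star-\bb_\theta\|\le\epsilon$ on $[0,1]^d\times U$. Its two ReLU networks have depth $O(\log\epsilon^{-1})$. The width of $\emb$ is $O(\epsilon^{-d})$, and that of $\inter$ is $O(\epsilon^{-(d+r)})$. The implied constants do not depend on $\epsilon$ or $U$.
\end{theorem}

This is \cite[Theorem~2.7]{lyu}, and we prove it in Appendix~\ref{app:low}. We keep the two-term error splitting of~\cite{lyu}, but replace its appeal to Yarotsky's theorem by the explicit cone construction of~\cite{beck,jentzen}.

\section{Discussion}

We have shown that the quantitative approximation theorem for MVNNs needs neither depth nor approximate multiplication. Two observations keep the proof short. Cumulative masses along a path control $W_1$ with a constant equal to the grid spacing, whereas the estimate through individual masses in~\cite{lyu} pays the diameter of the domain. And when every cosine in a sum is replaced by the same periodic function, the error is governed by the supremum of the sum, however many terms it has.

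These results concern representation only. We make no claim about training or statistical error, nor that the number of subnetworks in \eqref{eq:sizes} is optimal. Cumulative masses are increasing and therefore fill only a small part of the cube on which we approximate. It would be interesting to use this to remove the logarithm from the exponent while keeping one hidden layer.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Every subnetwork will be an affine function followed by the hat function
\begin{equation}\label{eq:hat}
\tau(t)=(1-|t|)_+=(t+1)_+-2t_++(t-1)_+ .
\end{equation}
We first treat functions on a cube.

\begin{lemma}\label{lem:ridge}
Let $\rho(\bz,\bw)=\sum_{i=1}^D\lambda_i|z_i-w_i|$ with $\lambda_i>0$, and put $\Lambda=\sum_i\lambda_i$. If $F:[0,1]^D\to\R$ is $1$-Lipschitz for $\rho$ and $n\ge2$ is an integer, then $F$ is uniformly within $5\Lambda/n$ of a linear combination of the functions
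\begin{equation}\label{eq:dictionary}
\tau(n\,\bk\cdot\bz-\ell),\qquad \bk\in\Z^D,\ \|\bk\|_\infty<n,\qquad \ell\in\Z,\ |\ell|\le n^2D .
\end{equation}
\end{lemma}

\begin{proof}
The constant $1$ belongs to \eqref{eq:dictionary}, so we may assume that $F$ vanishes at the center of the cube. Then $|F|\le\Lambda/2$. Extend $F$ to $\R^D$ by replacing each $z_i$ with $\operatorname{dist}(z_i,2\Z)$. The extension is even, $2$-periodic in each variable, and still $1$-Lipschitz for $\rho$.

We begin by approximating $F$ with a cosine sum. With $\beta_j=\sin(\pi j/n)$, the Fej\'er--Korovkin kernel
\[
J(t)=\Bigl|\sum_{j=1}^{n-1}\beta_je^{\mathrm i\pi jt}\Bigr|^2\Big/\Bigl(2\sum_{j=1}^{n-1}\beta_j^2\Bigr)
\]
is an even probability density on $[-1,1]$ and a trigonometric polynomial of degree less than $n$. Since $\beta_0=\beta_n=0$ and $\beta_{j-1}+\beta_{j+1}=2\beta_j\cos(\pi/n)$, expanding the square gives $\int_{-1}^1J(t)\cos(\pi t)\dd t=\cos(\pi/n)$. By Cauchy--Schwarz and the inequality $|t|\le|\sin(\pi t/2)|$ on $[-1,1]$,
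\[
\int_{-1}^1|t|J(t)\dd t\le\Bigl(\int_{-1}^1\frac{1-\cos\pi t}{2}J(t)\dd t\Bigr)^{1/2}=\sin\frac{\pi}{2n}\le\frac2n .
\]
Hence the convolution $P(\bz)=\int_{[-1,1]^D}F(\bz-\bt)\prod_iJ(t_i)\dd\bt$ satisfies $|P-F|\le2\Lambda/n$ and $|P|\le\Lambda/2$ on all of $\R^D$. It is a real, even trigonometric polynomial of degree less than $n$ in each variable, so
\[
P(\bz)=\sum_{\|\bk\|_\infty<n}\alpha_\bk\cos(\pi\bk\cdot\bz),\qquad\alpha_\bk\in\R .
\]

Now replace $\cos\pi t$ by its linear interpolant at the nodes $\Z/n$,
\[
\psi(t)=\sum_{\ell\in\Z}\cos(\pi\ell/n)\,\tau(nt-\ell).
\]
The error $E(t)=\psi(t)-\cos\pi t$ is continuous and even, and $E(t+1)=-E(t)$. Its Fourier series therefore has the form $\sum_{j\ge1}E_j\cos(\pi jt)$. By the mean value theorem, $|E'|\le\pi^2/n$ between nodes, so Parseval's identity gives $\sum_j(\pi jE_j)^2=\int_{-1}^1|E'|^2\le2\pi^4/n^2$. Thus
\[
\sum_{j\ge1}|E_j|\le\Bigl(\sum_{j\ge1}j^{-2}\Bigr)^{1/2}\Bigl(\sum_{j\ge1}j^2E_j^2\Bigr)^{1/2}\le\frac{\pi^2}{\sqrt3\,n}\le\frac6n .
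\]
In particular, the series converges absolutely to $E$. Exchanging the sums over $\bk$ and $j$ gives the key estimate
\[
\Bigl|\sum_\bk\alpha_\bk\psi(\bk\cdot\bz)-P(\bz)\Bigr|
=\Bigl|\sum_\bk\alpha_\bk E(\bk\cdot\bz)\Bigr|
=\Bigl|\sum_{j\ge1}E_j\,P(j\bz)\Bigr|
\le\frac6n\cdot\frac\Lambda2 .
\]
So $\sum_\bk\alpha_\bk\psi(\bk\cdot\bz)$ is within $5\Lambda/n$ of $F$. On $[0,1]^D$ we have $|n\,\bk\cdot\bz|\le n^2D$, and only the hats with $|\ell|\le n^2D$ contribute.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Cut $\Omega$ into $N^d$ cubes of side $h=2\gamma/N$. Since $h\sqrt d/2<\delta$, the open $\delta$-balls about their centers cover $\Omega$. Number the centers so that $\|\bc_{m+1}-\bc_m\|=h$ for all $m<C_\Omega$. This is possible by induction on $d$: traverse the $N$ slices of the grid in turn, using a $(d-1)$-dimensional order and its reverse alternately.

Let $s_m(\mu)=\langle\omega_1+\dots+\omega_m,\mu\rangle\in[0,1]$, and note that $s_{C_\Omega}(\mu)=1$. Any $1$-Lipschitz $\phi$ is within $\delta$ of $\sum_m\phi(\bc_m)\omega_m$ on $\Omega$. Summation by parts gives
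\[
\langle\phi,\mu-\nu\rangle\le2\delta+\sum_m\phi(\bc_m)\langle\omega_m,\mu-\nu\rangle
=2\delta+\sum_{m<C_\Omega}\bigl(\phi(\bc_m)-\phi(\bc_{m+1})\bigr)\bigl(s_m(\mu)-s_m(\nu)\bigr).
\]
By \eqref{eq:dual}, it follows that
\begin{equation}\label{eq:path}
W_1(\mu,\nu)\le2\delta+h\sum_m|s_m(\mu)-s_m(\nu)| .
\end{equation}

Introduce the coordinates
\[
\bz(\bx,\mu)=\Bigl(\frac{x_1+\gamma}{2\gamma},\dots,\frac{x_d+\gamma}{2\gamma},\ s_1(\mu),\dots,s_{C_\Omega}(\mu)\Bigr)\in[0,1]^D .
\]
Define $\rho$ with the weight $2\gamma L_f=L_fhN$ on the first $d$ coordinates and the weight $L_fh$ on the others. We have $L_fh<\epsilon/\sqrt d$, and $dN\le d+N^d=D$ by Bernoulli's inequality. Hence
\[
\Lambda=L_fh(dN+N^d)\le2\epsilon D/\sqrt d .
\]
Since $2L_f\delta=\epsilon$, inequalities \eqref{eq:lip} and \eqref{eq:path} give
\[
|f(\bx,\mu)-f(\by,\nu)|\le\epsilon+\rho\bigl(\bz(\bx,\mu),\bz(\by,\nu)\bigr).
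\]
The function $f$ is bounded, so McShane's formula
\[
F(\bw)=\frac\epsilon2+\inf_{(\by,\nu)\in\Omega\times U}\Bigl\{f(\by,\nu)+\rho\bigl(\bw,\bz(\by,\nu)\bigr)\Bigr\}
\]
defines a real function on $[0,1]^D$ that is $1$-Lipschitz for $\rho$. At $\bw=\bz(\bx,\mu)$ the infimum lies between $f(\bx,\mu)-\epsilon$ and $f(\bx,\mu)$. Therefore $|F(\bz(\bx,\mu))-f(\bx,\mu)|\le\epsilon/2$. Apply Lemma~\ref{lem:ridge} with $n=\lceil20D/\sqrt d\,\rceil$, for which $5\Lambda/n\le\epsilon/2$. This proves \eqref{eq:goal}, where the $q_k$ are the functions \eqref{eq:dictionary} with $\bz$ regarded as an affine function of $(\bx,\bu)$.

It remains to count. We have $n\le21D/\sqrt d$, and the list \eqref{eq:dictionary} has $(2n-1)^D(2n^2D+1)\le D(2n)^{D+2}$ members. By \eqref{eq:hat}, each is a two-layer network with three hidden neurons, values in $[0,1]$, and at most $3D+6$ nonzero parameters. In absolute value, the weights on $\bx$ are at most $n^2/(2\gamma)$, those on $\bu$ at most $n^2D$, the biases at most $n^2d/2+n^2D+1\le2n^2D$, and the output weights at most $2$. This gives \eqref{eq:sizes}.

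Finally, let $\epsilon\le1$. Then $C_\Omega\le(2\gamma L_f\sqrt d+1)^d\epsilon^{-d}$. Since $C_\Omega d\ge D/2$,
\[
\frac{H}{D^{D/2}(C_\Omega d)^{D/2}\epsilon^{-D}}\le42^2D^3\Bigl(\frac{60\,\epsilon}{\sqrt d}\Bigr)^D .
\]
If $\sqrt d\ge120\epsilon$, the right side is at most $42^2D^32^{-D}$, which is bounded by an absolute constant. Otherwise $d<120^2$ and $N\le240\gamma L_f+1$, so $D$, and with it the right side, is bounded in terms of $\gamma L_f$. This proves \eqref{eq:oldH}.
\end{proof}

\section{Proof of Theorem~\ref{thm:low}}\label{app:low}

The next lemma is known; see \cite{beck} and \cite[Section~3.3]{jentzen}. We include its proof.

\begin{lemma}\label{lem:cones}
Let $Q\subset\R^s$ be a compact cube and let $F:Q\to\R^k$ be Lipschitz. For $\eta\in(0,\frac12]$, some ReLU network of depth $O(\log\eta^{-1})$ and width $O(\eta^{-s})$ is uniformly within $\eta$ of $F$ on $Q$.
\end{lemma}

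\begin{proof}
By treating the coordinates in parallel, each with tolerance $\eta/\sqrt k$, we may assume $k=1$. Let $\lambda>0$ be a Lipschitz constant of $F$ for the $\ell^1$ norm. Choose a grid $V\subset Q$ of $2^j=O(\eta^{-s})$ points that comes within $\ell^1$ distance $\eta/(2\lambda)$ of every point of $Q$. Then
\[
F(\bz)\le\min_{\bv\in V}\bigl\{F(\bv)+\lambda\|\bz-\bv\|_1\bigr\}\le F(\bz)+\eta,\qquad\bz\in Q .
\]
Since $|t|=t_++(-t)_+$, one hidden layer of $2s|V|$ neurons computes all the expressions in braces. Since $\min\{a,b\}=a_+-(-a)_+-(a-b)_+$, a binary tree of $j$ further layers, each of width at most $3|V|/2$, computes their minimum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Let $L_G\ge1$ be a Lipschitz constant of $G$, and put $B=1+\sup\|\bg\|$. By Lemma~\ref{lem:cones}, there are networks of the stated sizes such that $\|\emb-\bg\|\le\epsilon/(2L_G)$ on $[0,1]^d$ and $\|\inter-G\|\le\epsilon/2$ on $[-B,B]^{d+r}$. For $\bx\in[0,1]^d$ and $\mu\in U$, the point $(\bx,\langle\emb,\mu\rangle)$ lies in the latter cube. Hence
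\[
\|\bb^\star(\bx,\mu)-\bb_\theta(\bx,\mu)\|\le L_G\|\langle\bg-\emb,\mu\rangle\|+\frac\epsilon2\le\epsilon .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:uap}}\label{app:uap}

\begin{proof}
After truncating its coordinates, we may assume by dominated convergence that $\bb^\star$ is bounded. Let $\chi:\R^d\to\Omega=[-\gamma,\gamma]^d$ be the ReLU network that applies $t\mapsto(t+\gamma)_+-(t-\gamma)_+-\gamma$ to each coordinate, and let $\chi_\#\mu$ be the image of $\mu$ under $\chi$. As $\gamma\to\infty$, we have $\chi(\bx)\to\bx$ and $W_2^2(\chi_\#\mu,\mu)\le\int\|\chi(\by)-\by\|^2\mu(\mathrm d\by)\to0$. By dominated convergence again, we can fix $\gamma$ so that $\bb^\star(\chi(\bx),\chi_\#\mu)$ is within $\epsilon/2$ of $\bb^\star$ in $L^2(\Pi)$.

On $\mathcal P(\Omega)$, both $W_1$ and $W_2$ metrize weak convergence. So $\bb^\star$ is continuous on the compact space $\Omega\times\mathcal P(\Omega)$ with the metric $\|\bx-\by\|+W_1(\mu,\nu)$, and is therefore a uniform limit of Lipschitz maps there. Apply Theorem~\ref{thm:main} to the coordinates of such a map, using a common Lipschitz constant and a smooth partition of unity $\omega=(\omega_m)$. This gives a ReLU network $\Phi$ such that $\Phi(\bx,\langle\omega,\mu\rangle)$ is within $\epsilon/4$ of $\bb^\star$ on $\Omega\times\mathcal P(\Omega)$. Since $\Phi$ is globally Lipschitz, Lemma~\ref{lem:cones} lets us replace $\omega$ by a ReLU network $\widehat\omega$ at a further uniform cost of $\epsilon/4$. The networks $\emb=\widehat\omega\circ\chi$ and $\inter(\bx,\bu)=\Phi(\chi(\bx),\bu)$ then satisfy $\|\bb^\star-\bb_\theta\|_{L^2(\Pi)}\le\epsilon$.
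\end{proof}

\end{document}
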